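# Deployment of sensors along a space-filling curve with the optimal rate of well distribution for smooth fields and geometrically growing windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skubalska-Rafajłowicz and Rafajłowicz place sensors at $x_i=\Phi(\{i\theta\})$, where $\Phi$ is a space-filling curve. These points are well distributed: the mean of a field over $n$ consecutive sensors converges uniformly in the position of the window. We determine how fast this convergence can be in $[0,1]^d$, $d\ge2$, for smooth fields and window lengths with bounded successive ratios. No equidistributed sequence has error $o(n^{-1-1/d})$ for all linear fields. If an equidistributed sequence beats $1/n$ by a power of $n$ for linear fields at the Fibonacci lengths, then it is the image of the golden ratio sequence under a closed, Hölder, measure-preserving curve. Finally, for every badly approximable $\theta$ we construct a measure-preserving $1/d$-Hölder curve for which all fields of class $C^{6d+7}$, periodic or not, have error $O(1/n)$ for all $n$ and $O(n^{-1-1/d})$ at the denominators of the convergents of $\theta$.

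**Keywords:** sensor networks, well distributed sequences, space-filling curves, vector balancing, lower bounds

## 1 Introduction

When old sensors fail and new ones are added, the active part of a network is a moving window $x_{p+1},\dots,x_{p+n}$ of the sequence of sites. This motivates the use of well distributed (WD) sequences in [13], [14]. It is proved there that a Weyl sequence mapped by a measure-preserving curve is WD, without a rate. Simulations in [14] suggest a discrepancy of order $\log^d(n)/n$ for initial segments.

Our aim is to find the best rate that is uniform in $p$. There are three results.

- Along window lengths with bounded ratios, no equidistributed sequence has error $o(n^{-1-1/d})$, even for linear fields (Theorem 1).
- At the denominators of a badly approximable $\theta$, an equidistributed sequence can have error $O(n^{-1-\alpha})$ for linear fields, with $\alpha>0$, only if it has the form $\Phi(\{i\theta\})$ (Theorem 2). Thus the scheme of [14] is forced.
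- For a suitable curve, depending on $\theta$, this scheme attains $n^{-1-1/d}$ at those lengths for fields in $C^{6d+7}$, with no logarithmic factor (Theorem 3). This is the main result.

The closest lower bounds known to us concern initial segments. Sobol' [15] showed that equal weights cannot give error $o(1/n)$ for all $n$ in a rich class of integrands, and [7] extends this to arithmetic progressions of sample sizes. Owen [10] proved that optimal rates faster than $1/n$ require geometrically spaced sample sizes. Those results do not limit the exponent, and higher order digital sequences [4] reach every exponent at $n=2^k$ for smooth enough integrands. The limit $1+1/d$ is therefore the price of uniformity in $p$.

For the Hilbert curve, He and Owen [6] proved a discrepancy bound $O(n^{-1/d})$ with van der Corput input, and golden ratio input is studied in [12]. For smooth *periodic* fields, a Kronecker sequence generated by a badly approximable vector attains $n^{-1-1/d}$ at its best approximation denominators. This follows from the classical Fourier solution of the cohomological equation. For a coordinate function on the cube, however, its window error is at least $1/(4n)$ for every $n$, by (2) below. Our construction needs no periodicity and is driven by a single rotation of the circle. It combines a randomly perturbed curve of Peano type with Beck's balancing of infinite-dimensional vectors [2], [3].

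## 2 Well distributed sequences – a limit on the rate

### 2.1 Definition

Let $d\ge2$, $I_d=[0,1]^d$ and $\mathbb T=\mathbb R/\mathbb Z$. We write $|x|$ for the maximum norm and $\|t\|$ for the distance from $t$ to the nearest integer. The *window error* of a sequence $(x_i)_{i\ge1}$ in $I_d$ is

$$e_n(g)=\sup_{p\ge0}\Big|\frac1n\sum_{i=p+1}^{p+n}g(x_i)-\int_{I_d}g(x)\,dx\Big|. \tag{1}$$

The sequence is WD if $e_n(g)\to0$ for all continuous $g$. It is equidistributed (EQD) if the same holds with $p=0$ in place of the supremum. Let $e_n^{\rm lin}$ be the largest value of $e_n(g)$ over the $d$ coordinate functions.

### 2.2 Small window error as an obstacle to coverage

We start, as Sobol' [15] does, by subtracting two neighbouring sums. The windows beginning at $i$ and $i+1$ give

$$|x_{i+n}-x_i|\le 2n\,e_n^{\rm lin}\qquad(i,n\ge1). \tag{2}$$

So a very accurate sequence nearly repeats itself, which conflicts with covering the cube.

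**Theorem 1.** *Let $(x_i)$ be dense in $I_d$, for example EQD, and let $n_1<n_2<\cdots$ be positive integers. Then for every $k$*

$$\sum_{j\ge k}n_{j+1}\,e^{\rm lin}_{n_j}\ \ge\ \tfrac14\,n_k^{-1/d}. \tag{3}$$

*If $n_{k+1}\le Ln_k$ for all $k$, then*

$$\limsup_{k\to\infty}\ n_k^{1+1/d}\,e^{\rm lin}_{n_k}\ \ge\ \frac{1-2^{-1/d}}{8L}.$$

*Proof.* Denote the sum in (3) by $S$. The greedy algorithm writes any $i\ge1$ as $i=i_0+\sum_{j\ge k}a_jn_j$, with $1\le i_0\le n_k$ and integers $0\le a_j<n_{j+1}/n_j$. By (2), $|x_i-x_{i_0}|\le2S$. Hence $n_k$ closed cubes of side $4S$ cover a dense subset of $I_d$, and therefore all of it. Comparing volumes gives (3).

For the second claim, pass to a subsequence whose successive ratios lie in $[2,2L]$. If $e^{\rm lin}_{n_j}\le An_j^{-1-1/d}$ for all large $j$, then $S\le 2LA\,n_k^{-1/d}/(1-2^{-1/d})$ for large $k$. Now apply (3). ∎

## 3 Necessity of space-filling curves

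As in [14], we consider continuous maps $\Phi$ of $[0,1]$ onto $I_d$ with the following properties.

- **SFC 1)** $\int_0^1g(\Phi(t))\,dt=\int_{I_d}g(x)\,dx$ for every continuous $g$.
- **SFC 2)** $|\Phi(t)-\Phi(s)|\le C_\Phi|t-s|^{1/d}$.
- **SFC 3)** The preimage of every Borel set $A\subset I_d$ has length equal to the volume of $A$.

For a continuous map, SFC 1) implies SFC 3) and surjectivity. The Hilbert curve has all three properties [6], [11]. A curve is *closed* if $\Phi(0)=\Phi(1)$, and we then regard it as a map on $\mathbb T$.

A number $\theta$ is *badly approximable* if $\|k\theta\|\ge c/|k|$ for some $c>0$ and all integers $k\ne0$. Let $p_k/q_k$ be its convergents and put $\eta_k=q_k\theta-p_k$. For $\theta=(\sqrt5-1)/2$ the $q_k$ are the Fibonacci numbers. We use the following standard facts (see [8]), with constants depending on $\theta$.

- **BA 1)** $q_{k+1}\le Cq_k$, $\ q_{k+2}\ge2q_k$, $\ c/q_k\le|\eta_k|\le1/q_k$, and $q_k\eta_{k+1}-q_{k+1}\eta_k=\pm1$.
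- **BA 2)** The points $\theta,2\theta,\dots,N\theta$ are $c/N$-separated in $\mathbb T$, and every point of $\mathbb T$ is within $C/N$ of one of them.

**Theorem 2.** *Let $\theta$ be badly approximable. Let $(x_i)$ be any EQD sequence with $e^{\rm lin}_{q_k}=O(q_k^{-1-\alpha})$ for some $\alpha>0$. Then $\alpha\le1/d$, and $x_i=\Phi(\{i\theta\})$ for all $i$, where $\Phi$ is a closed $\alpha$-Hölder curve satisfying SFC 1) and SFC 3).*

*Proof.* Theorem 1 gives $\alpha\le1/d$. By (2), $|x_{i+q_l}-x_i|\le Cq_l^{-\alpha}$ for all $i$ and $l$.

Fix $n\ge1$, and let $\eta=n\theta-w$, where $w$ is the integer nearest to $n\theta$. Let $k$ be the first index with $|\eta_k|\le|\eta|$. Then $|\eta|\le C|\eta_k|$ and $q_k^{-1}\le C\|n\theta\|$. We claim that $n$ has a signed expansion of Ostrowski type,

$$n=\sum_{l\ge k}a_lq_l, \tag{4}$$

a finite sum with integers $|a_l|\le C$.

Choose $K\ge k$ with $q_K\ge n$. Divide $\eta$ by $\eta_k$ with remainder, divide the remainder by $\eta_{k+1}$, and continue up to $\eta_K$. By BA 1) the quotients $a_l$ are bounded. Put

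$$(n',w')=(n,w)-\sum_{l=k}^Ka_l(q_l,p_l),\qquad \eta'=n'\theta-w'.$$

Then $|n'|\le Cq_K$ and $|\eta'|\le|\eta_K|$. Two consecutive convergents form a basis of $\mathbb Z^2$, so $(n',\eta')=u(q_K,\eta_K)+v(q_{K+1},\eta_{K+1})$ with integers $u,v$. Cramer's rule and BA 1) show that $u$ and $v$ are bounded. This proves (4).

Pass from $i$ to $i+n$ by the steps in (4), taking the positive steps first so that all indices stay positive. We obtain

$$|x_{i+n}-x_i|\le C\sum_{l\ge k}q_l^{-\alpha}\le C\|n\theta\|^{\alpha}.$$

Hence $i\theta\mapsto x_i$ extends to an $\alpha$-Hölder map on $\mathbb T$. Both $(i\theta)$ and $(x_i)$ are EQD, which gives SFC 1). ∎

For sequences of this form there is also a lower bound at individual window lengths.

**Proposition 1.** *Let $\Phi$ satisfy SFC 1)–3), let $\theta$ be irrational, and let $x_i=\Phi(\{i\theta\})$. There is $c>0$, depending only on $d$ and $C_\Phi$, such that*

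$$e_n^{\rm lin}\ge c\,\|n\theta\|^{1/d}/n\qquad\text{whenever }\|n\theta\|\le c.$$

*Proof.* Put $s=\|n\theta\|$ and $K=\lceil(4C_\Phi)^d\rceil$, and suppose that $Ks\le1$. By (2) and the density of the points $\{i\theta\}$, we have $|\Phi(t+s)-\Phi(t)|\le2ne_n^{\rm lin}$ for $0\le t\le1-s$. So $\Phi([0,Ks])$ lies in a cube of half-side $C_\Phi s^{1/d}+2Kne_n^{\rm lin}$. By SFC 3) this cube has volume at least $Ks$, so its half-side is at least $2C_\Phi s^{1/d}$. Thus $2Kne_n^{\rm lin}\ge C_\Phi s^{1/d}$. ∎

**Remark 1.** Applying (2) across the point $0\in\mathbb T$ gives $2ne_n^{\rm lin}\ge|\Phi(1)-\Phi(0)|-2C_\Phi\|n\theta\|^{1/d}$. The Hilbert and Peano curves are not closed, so their window error at $n=q_k$ is at least of order $1/n$.

## 4 Proposed sequences

**Theorem 3.** *Let $d\ge2$, let $\theta$ be badly approximable, and put $r=6d+7$. There are a closed curve $\Phi$ satisfying SFC 1)–3) and a constant $C=C(d,\theta)$ with the following property. For every $g\in C^r(I_d)$ there is a function $h$ on $\mathbb T$ such that*

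$$g(\Phi(t))-\int_{I_d}g=h(t+\theta)-h(t),\qquad |h(t)-h(s)|\le C\|g\|_{C^r}\|t-s\|^{1/d}. \tag{5}$$

**Corollary 1.** *For this curve, the points $x_i=\Phi(\{i\theta\})$ satisfy*

$$e_n(g)\le C\|g\|_{C^r}\,\frac{\|n\theta\|^{1/d}}{n}\qquad(n\ge1). \tag{6}$$

*In particular, $e_n(g)=O(1/n)$ for all $n$, and $e_{q_k}(g)=O(q_k^{-1-1/d})$.*

Indeed, by (5) the sum of $g(x_i)-\int g$ over a window equals $h((p+n+1)\theta)-h((p+1)\theta)$. By Theorem 1, the last rate is optimal among all EQD sequences. By Proposition 1, the bound (6) is sharp for every $n$ with $\|n\theta\|$ small.

The proof of Theorem 3 has two parts. We first build a family of curves with many local parameters, in which each piece of the curve can be translated in time without changing its shape. Averaging over the parameters then produces smooth functions of time. In the second part we fix the parameters, level by level, so that their effects cancel along the orbit of $\theta$. All constants depend only on $d$ and $\theta$, unless a subscript indicates otherwise.

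### 4.1 Chains of rectangles

Put

$$\delta_m=16^{-m},\qquad\tau_m=\delta_m^d,\qquad\lambda_m=\delta_m/2,\qquad\lambda_m'=\delta_m^{d-1}/2.$$

The *units of level $m$* are $\lambda_m$ horizontally and $\lambda'_m$ vertically.

A *rectangle of level $m$* is an axis-parallel rectangle in $I_2$ whose sides measure between $1/2$ and $2$ such units. Its area lies in $[\tau_m/16,\tau_m]$. It carries an orientation of its boundary, and two distinct sides are marked as *entry* and *exit*. The *head* of a side is its final endpoint in this orientation.

A *chain of level $m$* is a cyclic list of such rectangles, tiling $I_2$, with the following properties.

- **CH 1)** The orientations alternate. In particular, the number of rectangles is even.
- **CH 2)** The exit side of each rectangle and the entry side of the next lie on one line and have the same head. The two rectangles lie on opposite sides of that line.
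- **CH 3)** The rectangles are assigned consecutive half-open arcs of $\mathbb T$, with lengths equal to their areas.

The two sides in CH 2) point in the same direction, so they overlap next to their head. A pair of consecutive rectangles is called a *joint*. The *time* $T_z$ of a joint $z$ is the common endpoint of the two arcs.

The chain of level $0$ consists of the four quarters of $I_2$ in cyclic order, alternately oriented, with their inner sides marked. The next algorithm passes from level $m$ to level $m+1$. It takes one parameter $\sigma_z\in[-\frac12,\frac12]$ for each joint $z$. Its lengths are measured in units of level $m+1$.

**Algorithm 1**

*Step 1) Cut.* A side of a rectangle $P$ has length $\ell\ge8$. Cut off two pieces of length $1$ at each end. Divide the rest into $k$ equal pieces, where $k$ is the largest odd integer not exceeding $\ell-4$. These pieces have length in $[1,2]$.

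This gives a grid with odd numbers of rows and columns, both at least $7$ and bounded in terms of $d$. Its cells are the *children* of $P$. Orient them in checkerboard fashion, with the corner cells oriented like $P$.

*Step 2) Order.* The boundary cells form a ring, which we direct by the orientation of $P$. Let $A$ and $A'$ be the corner cells at the heads of the entry and exit sides. Let $R$ and $R'$ be their respective predecessors on the ring. Visit the cells as follows.

- Follow the ring from $A$ to $R'$.
- Step inwards, to a corner of the inner grid, and traverse the inner grid to its corner adjacent to $R$.
- Step out to $R$, and follow the ring backwards to $A'$.

The second part is possible because the inner grid has odd dimensions. Opposite corners are joined by a row-by-row zigzag. To go from the top left to the bottom left corner, run along the top row and then zigzag back column by column. The other cases are symmetric, and we fix one rule for each.

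Mark in each cell the sides through which the path enters and leaves. The entry of $A$ lies on the entry of $P$, and the exit of $A'$ lies on the exit of $P$.

```
43 44 45 46 47 48 49
42 33 32 23 22 13 12
41 34 31 24 21 14 11
40 35 30 25 20 15 10
39 36 29 26 19 16  9
38 37 28 27 18 17  8
 1  2  3  4  5  6  7
```

**Fig. 1.** The order in a counterclockwise rectangle with entry on the left and exit on the right. Here $A=1$, $R'=12$, $R=38$ and $A'=49$.

*Step 3) Exchange area.* Let $z$ be the joint from $P$ to $P^+$. The cell $R'$ of $P$ and the cell $R$ of $P^+$ are unit cells with a full common side, since both lie between distances $1$ and $2$ from the common head. Move this side by $\sigma_z$ towards $P^+$. The first cell gains the signed area

$$\Delta_z=\sigma_z\tau_{m+1}/4,$$

and the second loses it.

*Step 4) Assign times.* If $P$ has entry joint $z$ and exit joint $z'$, give its children consecutive arcs from $T_z+\Delta_z$ to $T_{z'}+\Delta_{z'}$, with lengths equal to their areas.

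**Lemma 1.** *Algorithm 1 produces a chain of level $m+1$. Moreover, for each child $Q$ of $P$, one of the two joints $\zeta$ of $P$ has the following property: changing $\sigma_\zeta$ leaves the marked rectangle $Q$ unchanged and translates its arc by the change in $\Delta_\zeta$.*

*Proof.* After Step 2), CH 1) and CH 2) hold within each $P$ by the checkerboard orientation. They hold across old joints because $A$ and $A'$ inherit the orientation and the heads of $P$.

Step 3) preserves the tiling and leaves the altered side lengths in $[\frac12,\frac32]$. The marked sides of $R$ are its inner side and the side shared with its predecessor on the ring. The same is true of $R'$. Both cells are oriented oppositely to $P$, so the heads of both marked sides lie on the inner side. For instance, cell 12 in Fig. 1 is clockwise, and its bottom side points to the left. Only the outer side moves, so the lines and heads in CH 2) are unchanged.

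The children of $P$ have total area $|P|-\Delta_z+\Delta_{z'}$, which gives CH 3).

Finally, $R'$ is visited before $R$. If $Q$ comes before $R$, take $\zeta=z$. The parameter $\sigma_z$ shifts the starting time by $\Delta_z$ and changes no cell up to and including $Q$. Otherwise $Q$ comes after $R'$, and we take $\zeta=z'$. The parameter $\sigma_{z'}$ changes only the cell $R'$, whose area grows by $\Delta_{z'}$. ∎

Let $H:[0,1]\to I_{d-1}$ be the Hilbert curve, or the identity if $d=2$. It is measure-preserving and $1/(d-1)$-Hölder. Put $\pi(y_1,y_2)=(y_1,H(y_2))$. Denote by $P_m(t)$ the rectangle of level $m$ whose arc contains $t$.

**Lemma 2.** *For every choice of the parameters, the sets $\pi(P_m(t))$ converge to a point $\Phi(t)$ and lie within $C\delta_m$ of it. The closed curve $\Phi$ satisfies SFC 1)–3), with $C_\Phi$ depending only on $d$.*

*Proof.* We have $|\Delta_z|\le\tau_{m+1}/8$, while the arcs of level $m$ have length at least $\tau_m/16$. So $P_{m+1}(t)$ is a child of $P_m(t)$ or of one of its two neighbours in the chain. Consecutive rectangles touch, and a child protrudes from its parent by at most half a unit. Hence all later rectangles $P_{m'}(t)$ lie within $C\lambda_m$ horizontally and $C\lambda'_m$ vertically of $P_m(t)$. Applying $\pi$ gives the first claim.

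If $\|t-s\|\le\tau_m/16$, then $P_m(t)$ and $P_m(s)$ are equal or consecutive. This gives SFC 2). For continuous $g$, CH 3) yields

$$\int_0^1g(\Phi(t))\,dt=\lim_{m\to\infty}\sum_{P\text{ of level }m}\int_Pg(\pi(y))\,dy=\int_{I_d}g.\qquad∎$$

### 4.2 Averaging over the parameters

Let all parameters, at all levels, be independent random variables with a fixed $C^\infty$ density on $\mathbb R$ supported in $[-\frac12,\frac12]$. Below, a conditional expectation means the integral over the parameters not yet fixed. It is thus defined for every value of the fixed ones.

Let $P$ be a rectangle of level $m$ together with its arc. Its descendants at any later level occupy an arc. The endpoints of these arcs converge, moving in total by at most $\sum_{m'>m}\tau_{m'}/8<\tau_m/100$. Let $J_P$ be the open limiting arc. For a Lipschitz function $g:I_d\to\mathbb C$ put

$$G_P(t)=E\big[g(\Phi(t))\,\mathbf 1_{J_P}(t)\big],$$

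where the chain of level $m$ is fixed.

The children of a rectangle depend only on that rectangle and on the parameters at its two joints. Also, for $t\in J_P$ the rectangles $P_{m'}(t)$ are eventually descendants of $P$. Therefore $G_P$ depends only on $g$, the marked rectangle $P$ and its arc. Translating the arc translates $G_P$.

Each endpoint of $J_P$ has a density, so a given $t$ is almost surely not an endpoint. Consequently

$$f_m(t):=E\big[g(\Phi(t))\mid\text{chain of level }m\big]=\sum_PG_P(t),\qquad G_P=E\sum_{Q\text{ child of }P}G_Q. \tag{7}$$

By Lemma 2, for every continuation of the chain,

$$\int_0^1f_m=\int_{I_d}g,\qquad \sup_t|f_m(t)-g(\Phi(t))|\le C\delta_m\operatorname{Lip}(g). \tag{8}$$

**Lemma 3.** *The function $G_P$ is infinitely differentiable, and $|G_P^{(j)}|\le C_j\tau_m^{-j}M_P$ for all $j\ge0$. Here $M_P$ is the supremum of $|g|$ over the points of $I_d$ within $C\delta_m$ of $\pi(P)$.*

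*Proof.* The number of children is bounded and does not depend on the parameters at the joints of $P$. Consider one child $Q$ in (7), and let $\zeta$ be the joint given by Lemma 1. Fix the parameter at the other joint. Then $G_Q(t)=G(t-\Delta_\zeta)$, where $G$ does not depend on $\sigma_\zeta$ and $|G|\le M_P$.

Averaging over $\sigma_\zeta$ convolves $G$ with the density of $\Delta_\zeta$. The $j$-th derivative of that density has $L^1$ norm at most $C_j\tau_m^{-j}$. It remains to average over the other parameter and to sum over $Q$. ∎

### 4.3 Two auxiliary lemmas

Part (a) of the next lemma is, up to the exponent, a theorem of Beck [3]; see also [2]. We include a proof by his pigeonhole method. The passage to (b) is the halving argument of [9].

**Lemma 4.** *There is an absolute constant $C$ with the following properties.*

*(a) For any $u_1,\dots,u_M\in[-1,1]^{\mathbb N}$ there are signs $\epsilon_l$ such that $|\sum_{l\le L}\epsilon_lu_{l,\nu}|\le C\nu^5$ for all $L\le M$ and $\nu\ge1$.*

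*(b) If $V_1,\dots,V_M$ are random vectors in $[-1,1]^{\mathbb N}$ with mean zero, then one can choose a value $v_l$ of each $V_l$ such that $|\sum_{l\le L}v_{l,\nu}|\le C\nu^5$ for all $L\le M$ and $\nu\ge1$.*

*Proof.* (a) Put $N_1=2^{32}$, $N_{i+1}=N_i^2$ and $D_i=\lfloor N_i^{4/5}\rfloor$. Then $(4N_i^2)^{D_i}<2^{N_i}$. We construct lists $\mathcal L_i$ of vectors whose $\nu$-th coordinates are bounded by numbers $B_{i,\nu}$. The list $\mathcal L_1$ is the given one, and $B_{1,\nu}=1$.

Read $\mathcal L_i$ into a buffer, one vector at a time. Whenever the buffer holds $N_i$ vectors, consider its $2^{N_i}$ subset sums. By the pigeonhole principle, two of them differ by at most $B_{i,\nu}/(2N_i)$ in every coordinate $\nu\le D_i$. Their difference is a signed sum of a nonempty part of the buffer. Remove that part, and append the signed sum to $\mathcal L_{i+1}$. We can thus take

$$B_{i+1,\nu}=B_{i,\nu}/(2N_i)\quad(\nu\le D_i),\qquad B_{i+1,\nu}=N_iB_{i,\nu}\quad(\nu>D_i).$$

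The lists get shorter and are eventually empty. Signs on $\mathcal L_{i+1}$ induce signs on $\mathcal L_i$, if vectors left in the buffer receive the sign $+$. Every signed initial sum of $\mathcal L_i$ is then a signed initial sum of $\mathcal L_{i+1}$ plus at most $N_i$ signed vectors from the buffer. So the sums in (a) are bounded by $\sum_iN_iB_{i,\nu}$.

Let $I$ be the first index with $\nu\le D_I$. For $i\le I$ we have $B_{i,\nu}=N_1\cdots N_{i-1}\le N_i$. From $i=I$ on, the terms $N_iB_{i,\nu}$ are halved at each step. The total is therefore at most $3N_I^2$. This is a constant if $I=1$. Otherwise $\nu>N_{I-1}^{4/5}$, so $N_I^2=N_{I-1}^4\le\nu^5$.

(b) Coordinates $\nu>M$ need no attention. By the law of large numbers, for some $J$ we can choose for each $l$ a list of $2^J$ values of $V_l$ whose average is at most $1/M$ in modulus in each of the first $M$ coordinates.

Suppose that the lists have length $2^j$. Split each into pairs $(v,v')$, and apply (a) to all the vectors $(v-v')/2$, ordered by $l$. Keep $v$ if the sign is $+$, and keep $v'$ otherwise. Each initial sum of the list averages changes by at most $2^{1-j}C\nu^5$ in coordinate $\nu$. After $J$ halvings one value remains in each list, and the initial sums are at most $1+2C\nu^5$. ∎

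Write $\mathcal Dh(t)=h(t+\theta)-h(t)$.

**Lemma 5.** *Let $1\le j_1\le\dots\le j_M\le N$ be integers. Let $\varphi_1,\dots,\varphi_M\in C^4(\mathbb T)$ be supported in $\{\|s\|\le K/N\}$, and suppose that*

$$\Big|\sum_{l\le L}\varphi_l^{(j)}\Big|\le BN^j\qquad(L\le M,\ 0\le j\le4).$$

*If $F(t)=\sum_l\varphi_l(t-j_l\theta)$ has integral zero, then $F=\mathcal Dh$ with $|h|\le C_KB$ and $|h'|\le C_KBN$.*

*Proof.* Put

$$\Psi=\sum_l\varphi_l,\qquad\Psi_i=\sum_{l:\,j_l\ge i}\varphi_l,\qquad\overline\Psi(t)=\frac1N\sum_{j=1}^N\Psi(t-j\theta).$$

For any $\varphi$, the function $\mathcal D\sum_{i=1}^j\varphi(\cdot-i\theta)$ equals $\varphi-\varphi(\cdot-j\theta)$. Hence $F-\overline\Psi=\mathcal Dh_1$, where

$$h_1(t)=\sum_{i=1}^N\Big(\frac{N-i+1}{N}\Psi-\Psi_i\Big)(t-i\theta).$$

Each summand is at most $3B$ in modulus, and its derivative is at most $3BN$. By BA 2), at most $C_K$ summands are nonzero at any point. So $h_1$ obeys the required bounds.

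It remains to solve $\mathcal Dh_2=\overline\Psi$. We have $\widehat\Psi(0)=0$ and $|\widehat\Psi(k)|\le C_KBN^{-1}\min(1,(N/|k|)^4)$. Averaging over the $N$ shifts multiplies $\widehat\Psi(k)$ by a factor of modulus at most $1/(2N\|k\theta\|)$. Dividing by $e^{2\pi ik\theta}-1$ therefore gives

$$|\widehat h_2(k)|\le\frac{C_KB}{N^2\|k\theta\|^2}\min\big(1,(N/|k|)^4\big).$$

The points $k\theta$ with $|k|\le Y$ are $c/(2Y)$-separated, so $\sum_{0<|k|\le Y}\|k\theta\|^{-2}\le CY^2$. Split the frequencies into the block $|k|\le N$, numbered $s=0$, and the blocks $2^{s-1}N<|k|\le2^sN$ for $s\ge1$. Block $s$ contributes at most $C_KB4^{-s}$ to $|h_2|$ and at most $C_KBN2^{-s}$ to $|h_2'|$. Both series converge, and we take $h=h_1+h_2$. ∎

### 4.4 Choice of the parameters

*Proof of Theorem 3.* We first treat all the functions $g_\omega(x)=e^{\pi i\omega\cdot x}$, $\omega\in\mathbb Z^d$, simultaneously. Put $W_\omega=(1+|\omega|)^{5d+6}$.

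Let $K=C_0+2$, where $C_0$ is the covering constant in BA 2). Choose $m_0$ with $K\tau_{m_0}<1/4$, and set all parameters at levels below $m_0$ to zero. Suppose that the chain of some level $m\ge m_0$ has been fixed, and put $N=1/\tau_m$.

**One round.** Label the joints alternately odd and even. We fix the odd parameters in a first round and the even ones in a second round. Consider either round. Every rectangle has exactly one joint belonging to it. By (7), the round changes the conditional expectation of $g(\Phi(t))$ by

$$F(t)=\sum_zX_z(\sigma_z;t).$$

Here $X_z$ is the change in the contributions of the two rectangles at $z$. It is also the change that would result from fixing $\sigma_z$ alone.

The function $X_z$ is linear in $g$ and has mean zero with respect to $\sigma_z$. It is supported within $2\tau_m$ of $T_z$, and it vanishes when $g$ is constant. We may therefore subtract from $g$ its value at a point of $\pi(P)$, where $P$ is one of the two rectangles. Lemma 3, applied to the children of both rectangles, then gives

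$$|\partial_t^jX_z|\le C_j\,\delta_mN^j\operatorname{Lip}(g). \tag{9}$$

Moreover, $\int F=0$, because every curve in the family satisfies SFC 1).

Choose $j_z\in\{1,\dots,N\}$ with $\|T_z-j_z\theta\|\le C_0/N$, and order the joints of the round by increasing $j_z$. The function $\varphi_z(s)=X_z(\sigma_z;j_z\theta+s)$ is smooth and supported in $\{\|s\|\le K/N\}$.

For $g=g_\omega$, expand $\varphi_z$ in a Fourier series on $[-K/N,K/N]$, with coefficients $c_z(\omega,k)$. By (9),

$$|c_z(\omega,k)|\le C\delta_m(1+|\omega|)(1+|k|)^{-5d-11}. \tag{10}$$

Divide the real and imaginary parts of these coefficients by the right side of (10), and list them by increasing $\max(|\omega|,|k|)$. The entries belonging to $(\omega,k)$ have positions

$$\nu\le C(1+|\omega|)^{d+1}(1+|k|)^{d+1}.$$

For each $z$ we obtain a random vector in $[-1,1]^{\mathbb N}$ with mean zero, which depends only on $\sigma_z$.

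Lemma 4(b) now supplies values of the $\sigma_z$ for which every initial sum of the $c_z(\omega,k)$ is at most $C\delta_mW_\omega(1+|k|)^{-6}$ in modulus. Summing the Fourier series and its first four derivatives, we see that the hypothesis of Lemma 5 holds for every $\omega$, with $B=C\delta_mW_\omega$.

**Summation over the levels.** After both rounds, we have for each $g=g_\omega$

$$f_{m+1}-f_m=\mathcal Dh_m,\qquad|h_m|\le CW_\omega\delta_m,\qquad|h_m'|\le CW_\omega\delta_m^{1-d}. \tag{11}$$

Proceeding through all levels fixes a curve $\Phi$, which satisfies SFC 1)–3) by Lemma 2.

By Lemma 3, the first four derivatives of $f_{m_0}$ are bounded uniformly in $\omega$. Since $\|k\theta\|\ge c/|k|$, division of Fourier coefficients gives $f_{m_0}-\int g_\omega=\mathcal Dh_*$ with $|h_*|+|h_*'|\le C$.

Put $h^\omega=h_*+\sum_{m\ge m_0}h_m$. By (8) and (11), $g_\omega\circ\Phi-\int g_\omega=\mathcal Dh^\omega$ and $|h^\omega|\le CW_\omega$. Furthermore,

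$$|h^\omega(t)-h^\omega(s)|\le CW_\omega\sum_{m\ge0}\min\big(\delta_m,\ \delta_m^{1-d}\|t-s\|\big)\le CW_\omega\|t-s\|^{1/d}.$$

For the last step, split the sum where $\delta_m^d$ passes $\|t-s\|$. Both parts are geometric because $d\ge2$.

**General fields.** A function $g\in C^r(I_d)$ extends to a $C^r$ function of period $2$ in each variable, with norm at most $C\|g\|_{C^r}$. Thus $g=\sum_\omega\gamma_\omega g_\omega$ on $I_d$, with $|\gamma_\omega|\le C\|g\|_{C^r}(1+|\omega|)^{-r}$. For $r=6d+7$,

$$\sum_\omega|\gamma_\omega|W_\omega\le C\|g\|_{C^r}\sum_{\omega\in\mathbb Z^d}(1+|\omega|)^{-d-1}\le C\|g\|_{C^r}.$$

Hence $h=\sum_\omega\gamma_\omega h^\omega$ satisfies (5). ∎

## 5 Bias in the nonparametric estimation of spatial means

Consider observations $y_i=f(x_i)+\varepsilon_i$, where the errors have mean zero and may be correlated. The estimator of [14] expands $f$ in an orthonormal system $(v_k)$. It estimates $a_k=\int_{I_d}fv_k$ by

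$$\hat a_k=\frac1n\sum_{i\in\mathcal A}y_iv_k(x_i),$$

where $\mathcal A$ is the set of the $n$ active sensors. Remark 1 of [14] observes that the bias tends to zero uniformly over windows. Our results give the best possible order of this bias for smooth fields.

**Corollary 2.** *Place the sensors as in Corollary 1, and assume that $fv_k\in C^{6d+7}(I_d)$. If $\mathcal A$ consists of $s$ disjoint windows of lengths $n_1,\dots,n_s$, in arbitrary positions, then*

$$|E\hat a_k-a_k|\le\frac{C\|fv_k\|_{C^{6d+7}}}{n}\sum_{j=1}^s\|n_j\theta\|^{1/d}.$$

*Thus the bias is $O(s/n)$. For the golden ratio and a single window of Fibonacci length it is $O(n^{-1-1/d})$.*

*Conversely, let $v_1=1$. No EQD placement makes the bias of $\hat a_1$ equal to $o(n^{-1-1/d})$ for all linear $f$, uniformly in the position of the window, along an increasing sequence of lengths with bounded ratios.*

*Proof.* Apply (6) to $g=fv_k$ on each window. The converse is Theorem 1. ∎

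**Remark 2.** Corollary 2 concerns the systematic error, which remains when the noise is reduced by repeated readings. It does not change the variance term in the integrated mean-square error. We also make no claim about the star discrepancy of the proposed sequence.

**Remark 3.** The curve depends on $\theta$, and its parameters come from an existence argument. We have not optimized the smoothness $6d+7$. At least $d+1$ derivatives are necessary, since every $n$-point rule has worst-case error at least of order $n^{-r/d}$ on the unit ball of $C^r(I_d)$ [1]. The smallest $r$ for which (6) can hold remains open.
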